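# The minimum width of noisy binary neural networks with input tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simply layered networks of threshold neurons, each of which misfires independently with a fixed probability $0<\xi<1/2$. Each input bit may be presented as any real number within a fixed tolerance $0<\eta<1/2$ of its nominal value, and the output may be wrong with a fixed probability $\delta\in(\xi,1/2)$. Weights, fan-in and depth are unrestricted. We prove that the smallest width at which such networks compute every Boolean function of $n$ inputs is $\Theta(n\sqrt{\log n})$, whereas width $n+2$ suffices without noise. The lower bound already holds for parity, majority and OR. It rests on a new geometric inequality: for $C\ge1$, any $Cn$ hyperplanes leave an input at which many bits can each be changed while crossing only $O(C^2)$ hyperplanes. A matching construction exploits this quadratic law to beat the logarithmic cost of replicating neurons. For exact inputs ($\eta=0$) the upper bound still holds, and we prove it optimal only when the first layer has fan-in $O(\log n)$.

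## I. Introduction

A physical neural network has to cope with two imperfections. Its neurons sometimes misfire, and its input bits arrive as analog signals that are only guaranteed to lie near one of two nominal values. A noiseless threshold neuron removes the second imperfection at once. We ask how wide a network must be when the neurons themselves are noisy.

For gates of bounded fan-in, the cost of noise is logarithmic. The approach of von Neumann [1] makes a circuit reliable with logarithmic redundancy, and a function of sensitivity $s$ needs $\Omega(s\log s)$ noisy gates [2]–[5]. These lower bounds do not apply to neurons, since one neuron can read all the inputs. Fault-tolerant constructions are known for threshold circuits [6], [7] and for analog neural networks [8].

Zhou, Zhuang, Mattina and Whatmough [9] obtained a lower bound for noisy neurons of arbitrary fan-in. Sharpening the information contraction estimates of Evans and Schulman [10], they showed that a reliable simply layered network of depth $L$ has $\Omega(L\log L)$ neurons. Contraction coefficients for other kinds of noisy layers were later studied in [11]. The bound of [9] asks for $O(\log L)$ neurons per layer, and it does not grow with the number of inputs. No argument that treats a layer as an arbitrary map can give such growth, because that layer could evaluate the function outright. Bounds that take the weights into account were proposed in [9] as a direction for further work.

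Here we use the geometry of the weights to determine the minimum width up to a constant factor. Fix the noise level $\xi\in(0,1/2)$, the input tolerance $\eta\in(0,1/2)$ and the error probability $\delta\in(\xi,1/2)$. For simply layered networks we prove the following.

- A function of block sensitivity $s$ needs $\Omega(s\sqrt{\log s})$ neurons in the first layer, whatever the weights and the depth (Theorem 2).
- Every Boolean function of $n$ inputs can be computed with width $O(n\sqrt{\log n})$ and depth $O(2^n)$ (Theorem 3).

For $s=\Theta(n)$ the two bounds match. To our knowledge, no superlinear lower bound on the width was known in this setting. Replicating a neuron for each input bit requires width of order $n\log n$.

The square root has a geometric origin. With $C$ neurons per input, replication separates different bit strings by $C$ hyperplanes. The best arrangement separates them by $\Theta(C^2)$ hyperplanes, for $C$ between a large constant and $\sqrt n$. Reliability calls for a separation of order $\log n$.

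The tolerance is an addition to the model of [9], where inputs are exact bits. Our upper bound holds in that model as well. Our lower bound extends to it only under a restriction on the fan-in of the first layer (Corollary 1).

Section II fixes the model, and Section III proves the geometric inequality. Section IV derives the lower bound, and Section V gives the construction. Section VI lists what remains open.

## II. Definitions and notations

A *$\xi$-noisy binary neuron* with input $y$ computes the bit $\mathbf 1[\ell(y)\ge0]$, where $\ell$ is an affine function with real coefficients. It then flips this bit with probability $\xi$, independently of all other neurons.

As in [9], a network is *simply layered* if its first layer reads the input $x\in\mathbb R^n$ and each later layer reads only the noisy outputs of the preceding layer. The last layer is a single output neuron. The *width* is the largest number of neurons in a layer.

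**Definition 1.** For $a\in\{0,1\}^n$ and $0\le\eta<1/2$, the *box* of $a$ is
$$B_\eta(a)=\{x\in\mathbb R^n:\|x-a\|_\infty\le\eta\}.$$
A network computes $f:\{0,1\}^n\to\{0,1\}$ *$\delta$-reliably with tolerance $\eta$* if, for every $a$ and every $x\in B_\eta(a)$, its output equals $f(a)$ with probability at least $1-\delta$.

The weights may depend on $f,\xi,\eta$ and $\delta$. Without noise, width $n+2$ always suffices. The first layer rounds the inputs, and $n$ neurons in each later layer copy the rounded bits. One more neuron compares them with a new element of $f^{-1}(1)$ in each layer, and another keeps the OR of these tests.

**Definition 2.** The *block sensitivity* of $f$ is the largest $s$ for which there are an input $a$ and $s$ disjoint sets of coordinates such that flipping any one of the sets changes $f(a)$.

Given affine functions $\ell_1,\dots,\ell_w$, the *crossing set* of two points is
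$$S(x,x')=\{j:\mathbf 1[\ell_j(x)\ge0]\ne\mathbf 1[\ell_j(x')\ge0]\}.$$
We write $|z|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm and $e_i$ for the $i$th unit vector. Logarithms are natural unless a base is shown. Implied constants may depend on $\xi,\eta,\delta$, and we make no attempt to optimize them.

## III. A crossing inequality for arrangements of hyperplanes

In this section we find a point whose bits can be changed at little cost in crossed hyperplanes (Theorem 1). We then show that noise hides such changes (Proposition 1).

**Theorem 1 (Crossing inequality).** *Let $\ell_1,\dots,\ell_w$ be affine functions on $\mathbb R^s$, with $w\ge1$, and let $0<\eta<1/2$. Put*
$$m=\lceil 2\cdot10^5\,w/s\rceil,\qquad d=16m^2/\eta^2,\qquad \nu=4d/\eta^2 .$$
*There are a point $p\in B_\eta(0)$, a set $I$ of at least $s/4$ coordinates, and points $x^i\in B_\eta(e_i)$ for $i\in I$, such that:*

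1. *each set $S(p,x^i)$ has at most $d$ elements;*
2. *each index $j$ belongs to at most $\nu$ of these sets.*

The proof uses the following lemma, which is proved in Appendix A. It says that a real-rooted polynomial with too many nearby roots cannot be nearly constant.

**Lemma 1.** *Let $g$ be a nonzero real polynomial all of whose roots $r_1,r_2,\dots$ are real. Put $h(y)=\sum_j(y-r_j)^{-2}$, counting multiplicities. If $h(y_0)>1$ for some $y_0\in[-1,1]$, then for $Y$ uniform on $[-1,1]$,*
$$\operatorname{Var}g(Y)\ge10^{-5}\,\mathbb E\,g(Y)^2 .$$

The plan is to write each coordinate as a sum of $m$ small independent variables. The product of the $\ell_j$ then has far more variables than its degree, so it is nearly constant in most of them. Lemma 1 turns this into a bound on the nearby hyperplanes. A small correction to each step then avoids the hyperplanes that many steps would share.

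*Proof of Theorem 1.* Discard any $\ell_j$ that is identically zero, since it belongs to no crossing set.

*Step 1: choice of $p$.* Let $y=(y_{i,t})$ be uniform on $[-1,1]^{s\times m}$, and define
$$p_i(y)=\frac{\eta}{2m}\sum_{t=1}^m y_{i,t},\qquad F(y)=\prod_j\ell_j(p(y)).$$
Then $\|p(y)\|_\infty\le\eta/2$, and $F$ is a nonzero polynomial of degree at most $w$.

Write $\mathbb E_{i,t}$ and $\operatorname{Var}_{i,t}$ for the mean and variance over $y_{i,t}$ alone. Expand $F$ in the orthonormal basis of products of Legendre polynomials. The quantity $\mathbb E\operatorname{Var}_{i,t}F$ is the sum of the squared coefficients of the basis functions that involve $y_{i,t}$. Every basis function occurring in $F$ involves at most $w$ variables, so
$$\sum_{i,t}\mathbb E\operatorname{Var}_{i,t}F\le w\,\mathbb EF^2. \tag{1}$$

Let $R_{i,t}=\operatorname{Var}_{i,t}F/\mathbb E_{i,t}F^2$, with $0/0=0$. This ratio does not depend on $y_{i,t}$, so $\mathbb E[F^2R_{i,t}]=\mathbb E\operatorname{Var}_{i,t}F$. By (1), there is a point $y$ with
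$$F(y)\ne0,\qquad \sum_{i,t}R_{i,t}(y)\le w. \tag{2}$$
Fix this $y$, put $p=p(y)$, and let
$$A_{j,i}=\frac{\partial_i\ell_j}{\ell_j(p)}.$$

As a function of $y_{i,t}$ alone, $F$ is a nonzero product of real affine functions. Its function $h$ from Lemma 1, evaluated at the chosen $y_{i,t}$, equals $(\eta/2m)^2\sum_jA_{j,i}^2$. Hence, if column $i$ of $A$ has squared norm greater than $4m^2/\eta^2=d/4$, then $R_{i,t}(y)\ge10^{-5}$ for all $t$. By (2), there are at most $10^5w/m\le s/2$ such columns.

Delete these columns. From now on $A$ has $s'\ge s/2$ columns and $\|A\|_F^2\le s'd/4$. For every $z$ supported on the remaining coordinates,
$$\ell_j(p+z)=\ell_j(p)\bigl(1+(Az)_j\bigr). \tag{3}$$

*Step 2: choice of the $x^i$.* Let $\Pi$ be the orthogonal projection onto the span of the right singular vectors of $A$ whose squared singular value exceeds $\nu$. Put
$$x^i=p+e_i-\Pi e_i,\qquad A'=A-A\Pi .$$
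We have
$$\sum_i|\Pi e_i|^2=\operatorname{rank}\Pi\le\|A\|_F^2/\nu\le s'\eta^2/16.$$
So $|\Pi e_i|\le\eta/2$, and therefore $x^i\in B_\eta(e_i)$, for all but at most $s'/4$ indices $i$.

By (3), $j\in S(p,x^i)$ implies $|A'_{j,i}|\ge1$. Since $\|A'\|_F^2\le s'd/4$, at most $s'/4$ columns of $A'$ have more than $d$ such entries. The squared operator norm of $A'$ is at most $\nu$, so no row has more than $\nu$ such entries. Removing the two exceptional sets of columns leaves a set $I$ of size at least $s'/2\ge s/4$ with both properties. ∎

For comparison, a hyperplane cuts at most an $O(1/\sqrt s)$ fraction of the edges of the cube [12]. When $w=Cs$ with $C\ge1$, averaging over vertices therefore gives $O(C\sqrt s)$ crossings per edge. Theorem 1 gives $O(C^2)$, independently of the dimension, but it needs the freedom to move within the boxes. The corresponding problem at exact vertices is a version of hypercube slicing [13], [14].

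Avoiding hyperplanes by studying the product of their equations is an idea from the polynomial approach to plank theorems [15], [16]. Inequality (1) is the standard bound of total influence by degree [17].

The next proposition is a second-moment form of the sensitivity argument in [2]–[5].

**Proposition 1.** *Consider a layer of $\xi$-noisy neurons with $0<\xi<1/2$, and inputs $p$ and $x^i$, $i\in I$. Suppose that each $S(p,x^i)$ has at most $d$ elements and each neuron lies in at most $\nu$ of these sets. Let $\delta<1/2$. If some test of the noisy outputs accepts with probability at most $\delta$ on $p$, and at least $1-\delta$ on every $x^i$, then*
$$(d\nu+1)\,\xi^{-d}\ge4(1-2\delta)^2|I|. \tag{4}$$

*Proof.* Let $P$ and $P_i$ be the laws of the outputs on $p$ and $x^i$, and let $L_i=dP_i/dP$. Under $P$, the variable $L_i$ has mean $1$ and is at most $\xi^{-d}$. Thus $\mathbb EL_i^2\le\xi^{-d}$.

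Moreover, $L_i$ depends only on the neurons in $S(p,x^i)$. It is therefore independent of $L_{i'}$ for all but at most $d\nu+1$ indices $i'$. The average $\bar L$ of the $L_i$ satisfies
$$\operatorname{Var}\bar L\le(d\nu+1)\xi^{-d}/|I|.$$
The test shows that $P$ and the uniform mixture of the $P_i$ are at total variation distance at least $1-2\delta$. This distance equals $\frac12\mathbb E|\bar L-1|\le\frac12\sqrt{\operatorname{Var}\bar L}$, which gives (4). ∎

## IV. Application to noisy neural networks

In a simply layered network, all information about the input passes through the first layer. We apply the results of Section III to that layer.

**Theorem 2 (Lower bound on the number of neurons).** *Let $\xi,\eta,\delta\in(0,1/2)$, and let $f$ have block sensitivity $s\ge s_0(\xi,\eta,\delta)$. Every simply layered network of $\xi$-noisy neurons that computes $f$ $\delta$-reliably with tolerance $\eta$ has at least*
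$$10^{-6}\,\eta\,s\sqrt{\frac{\log s}{\log(1/\xi)}}$$
*neurons in its first layer. This remains true if the later layers are replaced by an arbitrary noiseless decoder.*

*Proof.* Let $a$ be the input in Definition 2, and let $a^i$ be $a$ with the $i$th set flipped. The sets are disjoint, so the affine map
$$z\mapsto a+\sum_{i=1}^s z_i(a^i-a)$$
sends $B_\eta(0)$ into $B_\eta(a)$ and $B_\eta(e_i)$ into $B_\eta(a^i)$.

Compose the $w$ affine functions of the first layer with this map and apply Theorem 1. The rest of the network, with its output negated if necessary, is a test as in Proposition 1. Hence
$$(4d^2/\eta^2+1)\,\xi^{-d}\ge(1-2\delta)^2s .$$
As $s\to\infty$, this forces $d\ge(1-o(1))\log s/\log(1/\xi)$. Finally, $m=\eta\sqrt d/4$ and $w>(m-1)s/(2\cdot10^5)$, which gives the claim for large $s$. ∎

Theorem 2 also covers the correlated noise of [9], in which a whole layer is additionally flipped with some probability, because a randomized test can simulate that flip.

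The condition $\eta>0$ cannot be dropped from Theorem 2: on exact bits, a single neuron computes OR. For exact bits the classical averaging argument gives the following weaker statement.

**Corollary 1.** *Fix $\xi,\delta\in(0,1/2)$ and let $\eta=0$. Suppose that a simply layered network computes the parity of $n$ bits $\delta$-reliably, and that its first layer has fan-in at most $k\le\sqrt n$. Then this layer has $\Omega(n\log n/\sqrt k)$ neurons.*

*Proof.* A threshold function of $k$ bits has total influence at most $\sqrt k$ [12], [17]. So if the layer has $w$ neurons, some vertex has at least $n/2$ neighbors whose crossing sets have size at most $d=2w\sqrt k/n$. Each neuron lies in at most $k$ of these sets. Inequality (4) gives $d=\Omega(\log n)$. ∎

## V. A matching fault-tolerant network

**Theorem 3 (Upper bound on the width).** *Fix $0<\xi<\delta<1/2$ and $0\le\eta<1/2$. For all sufficiently large $n$, every $f:\{0,1\}^n\to\{0,1\}$ is computed $\delta$-reliably with tolerance $\eta$ by a simply layered network of $\xi$-noisy neurons of width $O(n\sqrt{\log n})$ and depth $O(2^n)$. Its first layer has fan-in $O(\log n)$.*

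We first describe an arrangement of hyperplanes that attains the quadratic law. We then read it with noisy neurons at only a constant-factor cost in width. Finally we move the result into a long-lived memory.

### A. The first layer

The following lemma is the classical existence of almost Euclidean subspaces of $\ell_1$ [18], [19]. Appendix B recalls the proof.

**Lemma 2.** *There is an absolute integer $c_0\ge1$ such that, for every $k\ge1$ and $M=c_0k$, there are $v_1,\dots,v_M\in\frac1{100k}\mathbb Z^k$ with*
$$\sum_j\langle v_j,z\rangle^2\le4M|z|^2,\qquad \sum_j|\langle v_j,z\rangle|\ge\tfrac12M|z|\qquad(z\in\mathbb R^k). \tag{5}$$

By (5) and the Cauchy–Schwarz inequality,
$$\sum_{j\in J}|\langle v_j,z\rangle|\le\tfrac18M|z|\qquad\text{whenever }|J|\le M/256. \tag{6}$$

Fix a rational $0<\Delta\le(1-2\eta)/20$. Let $b$ be the least integer with $2^b\Delta\ge256\sqrt k$, so that $2^b=\Theta(\sqrt k)$. Divide $[-2^{b-1}\Delta,2^{b-1}\Delta]$ into $2^b$ intervals of length $\Delta$, using $2^b-1$ *cut points*. Let $Q(u)$ be the midpoint of the interval containing $u$, or of the nearest interval if $u$ is out of range. A cut point belongs to the interval on its right.

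For $x\in\mathbb R^k$, we call $Q(\langle v_j,x\rangle)$ the $j$th *reading* of $x$. It is specified by $b$ bits. If $x$ lies in a box, then $|x|\le2\sqrt k$. By (5), at most $M/1024$ of the values $\langle v_j,x\rangle$ are then out of range.

The readings can be decoded by $\ell_1$ minimization, as in [20], [21].

**Lemma 3.** *There is a Boolean circuit of size $k^{O(1)}$ that recovers $a\in\{0,1\}^k$ from the readings of any $x\in B_\eta(a)$, even if up to $M/512$ of them are replaced by arbitrary $b$-bit values.*

*Proof.* Given values $y_j$, find $\hat x$ minimizing $\sum_j|y_j-\langle v_j,\hat x\rangle|$, and round its coordinates. This is a rational linear program of bit length $k^{O(1)}$, so it is solved by a circuit of polynomial size [22].

Put $z=\hat x-x$ and $\epsilon_j=y_j-\langle v_j,x\rangle$. Then $|\epsilon_j|\le\Delta$ outside a set $J$ of size at most $M/256$. By optimality, (5) and (6),
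$$
\begin{aligned}
0&\ge\sum_j\bigl(|\epsilon_j-\langle v_j,z\rangle|-|\epsilon_j|\bigr)\\
&\ge\sum_{j\notin J}\bigl(|\langle v_j,z\rangle|-2\Delta\bigr)-\sum_{j\in J}|\langle v_j,z\rangle|
\ \ge\ \tfrac14M|z|-2M\Delta .
\end{aligned}
$$
Thus $|z|\le8\Delta<\frac12-\eta$, and rounding returns $a$. ∎

Before adding noise, we record that the square in Theorem 1 is the right order. Related tessellations, used to approximate Euclidean distances, are studied in [23].

**Proposition 2 (Quadratic law).** *Fix $0<\eta<1/2$ and let $1\le t\le n$ be an integer. The least number of affine functions on $\mathbb R^n$ such that $|S(x,x')|\ge t$ for all $x,x'$ in different boxes is $\Theta(n\sqrt t)$.*

*Proof.* Suppose that $w$ functions have this property. They produce at least $2^n$ sign patterns, so $w\ge n$. Theorem 1 then gives $t\le d=O(w^2/n^2)$.

Conversely, split the coordinates into blocks of size $k=t$, padding the last with zeros. In each block, compare every $\langle v_j,x\rangle$ with every cut point. This uses $O(n\sqrt t)$ functions.

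Two points in different boxes differ on some block by a vector $z$ with $|z|\ge1-2\eta$. Each $j$ that is in range at both points contributes at least $|\langle v_j,z\rangle|/\Delta-1$ crossings. By (5) and (6), the total is at least $3M|z|/(8\Delta)-M\ge t$. ∎

### B. Reading the first layer with noisy neurons

We use von Neumann's multiplexing, adapted to threshold gates as in [6], [7]. A *bundle* of size $K$ consists of $K$ neurons in one layer with identical weights and bias. They have the same pre-noise output, which we call the *bit* of the bundle. If $\phi$ is the fraction of ones among their noisy outputs, then the *estimate*
$$(\phi-\xi)/(1-2\xi)$$
has conditional mean equal to that bit.

The bundle is *faulty* if its estimate differs from its bit by more than $1/10$. This event depends only on the misfirings within the bundle, so different bundles are faulty independently. By Hoeffding's inequality,
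$$\Pr[\text{faulty}]\le2e^{-\kappa K},\qquad\kappa=(1-2\xi)^2/50. \tag{7}$$

Estimates are affine functions of neuron outputs. A bundle can therefore compute the AND or OR of at most two possibly negated bits of the preceding layer. The result is correct whenever the bundles that it reads are not faulty. In this way any layered Boolean circuit can be implemented, with a freely chosen bundle size for each gate.

Giving all $2^b-1$ comparisons bundles of growing size would cost more than a constant factor. The next lemma spends redundancy only where a binary search needs it.

**Lemma 4.** *Fix $\varepsilon>0$. For every $v\in\mathbb R^k$ there is a network of width $O(2^b)$ that computes the $b$ bits of $Q(\langle v,x\rangle)$ in $O(b)$ layers, and then keeps them by copying in bundles of size $\lceil2^b/b\rceil$. For every $x$ and $T$, these bundles are correct and not faulty through layer $T$, outside an event of probability at most*
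$$\varepsilon+2bT\,e^{-\kappa2^b/b}. \tag{8}$$
*The constant in the width depends only on $\xi$ and $\varepsilon$.*

*Proof.* Arrange the cut points in a complete binary search tree, with leaves at height $0$. For $q=0,\dots,b-1$, stage $q$ has one bundle for each node of a complete tree with $b-q$ levels. A node of height $r$ receives size $K(1+q+r)$, where $K$ is a constant.

Stage $0$ is the first layer, and its nodes compare $\langle v,x\rangle$ with the cut points. Stage $q+1$ copies the subtree selected by the root bit $\rho$ of stage $q$. Each of its nodes computes
$$(\rho\wedge u_{\rm right})\vee(\neg\rho\wedge u_{\rm left})$$
from the corresponding nodes of the two subtrees. This takes two layers, and the two AND gates have the same size as the new node. Each root bit is also copied into one of the $b$ storage bundles.

Stage $q$ has $2^{b-1-q-r}$ nodes of height $r$. The width, including storage, is therefore $O(K2^b)$.

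Fix $x$. In an error-free run, exactly one node of each height in each stage lies on the search path. Call these nodes *critical*. For $q\ge1$, also call critical the two AND gates and the two subtree nodes that feed each of them. This set of bundles depends only on $x$.

Suppose that no critical bundle is faulty. By induction on $q$, every node on the search path holds the correct comparison. Indeed, the preceding root and the selected node are correct, and the value of the other node is masked by its AND gate. So the $b$ root bits specify the reading.

Each pair $(q,r)$ accounts for at most five critical bundles, each of size at least $K(1+q+r)/2$. The probability that some critical bundle is faulty is at most
$$\sum_{q,r\ge0}10\,e^{-\kappa K(1+q+r)/2},$$
which is below $\varepsilon$ for large $K$. Applying (7) to the at most $bT$ storage bundles gives (8). ∎

### C. Storage and evaluation

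For long-term storage we use a memory of the type introduced by Taylor [24] and Kuznetsov [25], with the expander codes of Sipser and Spielman [26]. Appendix C proves the version we need.

**Lemma 5.** *There is an absolute $\alpha>0$ such that, for every $n$, there are a binary linear code of dimension $n$, length $N=O(n)$ and distance greater than $\alpha N$, and a map $\Phi:\{0,1\}^N\to\{0,1\}^N$, with the following properties. The map $\Phi$ has a circuit of size $O(N)$, constant depth, and bounded fan-in and fan-out. It sends a word at distance $u\le\alpha N/2$ from a codeword to a word at distance at most $u/3$ from that codeword.*

*Proof of Theorem 3.* Fix $x\in B_\eta(a)$. All estimates below are uniform in $x$.

*Step 1: reading.* Split the input into blocks of size $k=\lceil3\log_2n\rceil$, padding the last with zeros. For every block, compute each of its $M$ readings with a separate copy of the network in Lemma 4, taking $\varepsilon=2^{-1025}$. The width is
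$$\lceil n/k\rceil\cdot M\cdot O(2^b)=O(n\sqrt{\log n}).$$

*Step 2: refreshing the blocks.* A *block decoder* first copies the stored readings of a block. It then applies Lemma 3 to obtain the $k$ bits of the block. Finally it overwrites the storage bundles with the readings of that exact bit vector.

This is a layered circuit of size $(\log n)^{O(1)}$. Implement it with *large* bundles, of size $\lceil(4/\kappa)\log n\rceil$. Each is faulty with probability at most $2n^{-4}$.

Within an additional width of $n$, we can run $n/(\log n)^{O(1)}$ block decoders at once. Thus all blocks can be refreshed in a *cycle* of $(\log n)^{O(1)}$ layers. Run $n$ cycles. They use at most $n^2(\log n)^{O(1)}$ large bundles, so with probability $1-o(1)$ none is faulty.

A reading waits at most $T=(\log n)^{O(1)}$ layers before it is next decoded. Since $2^b/b$ grows faster than $\log\log n$, the bound (8) is at most $2^{-1024}$ for large $n$. After an overwrite, only its second term is needed. The exceptional events for different readings concern disjoint sets of bundles, so they are independent. The probability that more than $M/512$ of them occur for a given block and cycle is at most
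$$2^M\bigl(2^{-1024}\bigr)^{M/512}=2^{-M}\le n^{-3}.$$
There are at most $n^2$ pairs of a block and a cycle. By induction on the cycle, with probability $1-o(1)$ all block decoders return the correct bits.

*Step 3: loading the memory.* Let $g_1,\dots,g_n$ be a basis of the code in Lemma 5, and write $c(a)=\bigoplus_i a_ig_i$. Alongside Steps 1 and 2, keep an $N$-bit word, initially zero, in bundles of constant size $K_1$. In each *round* of constant depth, apply $\Phi$ to it, again using bundles of size $K_1$.

During cycle $i$, copy $a_i$ from its block decoder into a large bundle. In the next round, add $a_ig_i$ to the word modulo $2$ after applying $\Phi$. With probability $1-o(1)$, none of these $O(n)$ further large bundles is faulty.

A round involves $O(N)$ bundles of size $K_1$, including those holding its input. Each faulty one affects at most $c_1$ output bits, for an absolute constant $c_1$. The probability that more than $\alpha N/(6c_1)$ of them are faulty is at most
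$$2^{O(N)}\bigl(2e^{-\kappa K_1}\bigr)^{\alpha N/(6c_1)}\le4^{-n}$$
for large $K_1$.

Outside these events, the stored word stays within distance $\alpha N/4$ of the intended codeword, because $\frac13\cdot\frac14+\frac16=\frac14$. After loading, the intended codeword is $c(a)$. The block storage is then dropped, and the rounds continue.

*Step 4: evaluation.* Devote one round to each $a'\in f^{-1}(1)$. The Hamming distance from the stored word to $c(a')$ is at most $\alpha N/4$ if $a'=a$, and at least $3\alpha N/4$ otherwise.

This distance is an affine function of the stored bits. Replace the bits by their estimates. By Hoeffding's inequality for the $K_1N$ neurons, the resulting error is at least $\alpha N/4$ with probability at most
$$2\exp\bigl(-\alpha^2(1-2\xi)^2K_1N/8\bigr)\le4^{-n},$$
after increasing $K_1$ if necessary. So a single bundle can test whether $a'=a$, by comparing the estimated distance with $\alpha N/2$.

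A second bundle keeps the OR of the tests. Give both a size $O(n)$ that makes (7) at most $4^{-n}$. The output neuron copies the final OR.

The network has $O(2^n)$ layers, so the exceptional events of probability $4^{-n}$ contribute $o(1)$ in total. The output is wrong with probability at most $\xi+o(1)\le\delta$. Steps 2–4 add $O(n)$ to the width of Step 1. ∎

The exponential depth serves only to accommodate arbitrary functions. For a symmetric function, Steps 3 and 4 can be replaced by a binary counter in large bundles, followed by at most $n+1$ comparisons. The depth is then $n(\log n)^{O(1)}$.

**Corollary 2.** *Fix $0<\xi<\delta<1/2$ and $0<\eta<1/2$. For functions of $n$ bits with block sensitivity $\Omega(n)$, the minimum width of a simply layered $\xi$-noisy network that is $\delta$-reliable with tolerance $\eta$ is*
$$\Theta(n\sqrt{\log n}).$$
*This includes parity, majority, AND, OR and almost all Boolean functions.*

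*Proof.* Combine Theorems 2 and 3. The four named functions have sensitivity at least $n/2$. With probability tending to one, a random function has at least $n/3$ sensitive coordinates at the origin. ∎

## VI. Conclusion

With a fixed positive input tolerance, any fixed noise level raises the width needed for universal computation in simply layered networks from linear to $\Theta(n\sqrt{\log n})$. The bottleneck is the first layer, which must form an error-correcting code out of hyperplanes. The distance of such a code grows quadratically with its redundancy, and the later noisy layers can make full use of that distance.

Three questions remain. For exact inputs and unrestricted fan-in, we have not shown that superlinear width is necessary. For parity with positive tolerance, we have determined the width, but on the total number of neurons we prove only the lower bound $\Omega(n\sqrt{\log n})$. Finally, we have not determined the best dependence on $\xi$ and $\eta$, in particular as $\xi$ approaches $1/2$.

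## Appendix A: Proof of Lemma 1

The roots of $g$ divide $[-1,1]$ into intervals. We claim that in the interior of each such interval, of length $\lambda$,
$$h\ge\frac4{9\lambda^2}.$$
If an endpoint is a root, then $h\ge1/\lambda^2$. Otherwise the interval is all of $[-1,1]$, and we need $h\ge1/9$. This is clear if some root lies in $[-2,2]$. If none does, then $|y-r_j|\le3|y_0-r_j|$ for all $j$ and all $y\in[-1,1]$. Hence $h(y)\ge h(y_0)/9>1/9$, proving the claim.

Since $(\log|g|)''=-h$, every $y$ in the interior of the first third of the interval satisfies
$$\log|g(y)|-2\log|g(y+\lambda/3)|+\log|g(y+2\lambda/3)|\le-\frac4{81}.$$
Let $\mu=\mathbb Eg(Y)$. If $\mu=0$, the lemma is immediate. Otherwise, the three values of $g$ above cannot all be within $|\mu|/100$ of $\mu$, because $2\log(0.99/1.01)>-4/81$.

So $|g-\mu|>|\mu|/100$ on at least one third of each interval. This gives $\operatorname{Var}g(Y)\ge\mu^2/30000$, and therefore $\mathbb Eg(Y)^2\le30001\operatorname{Var}g(Y)$. ∎

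## Appendix B: Proof of Lemma 2

Let $V$ be an $M\times k$ matrix of independent standard Gaussians. For a fixed unit vector $z$, the quantities $|Vz|/\sqrt M$ and $\|Vz\|_1/M$ are within $0.01$ of $1$ and $\sqrt{2/\pi}$, respectively, except with probability $4e^{-\Omega(M)}$.

The unit sphere has a $0.1$-net of at most $21^k$ points. For large $c_0$, some $V$ satisfies both estimates on the whole net. Then $|Vz|/\sqrt M\le1.01/0.9<1.13$ for all unit $z$. Consequently $\|Vz\|_1/M\ge0.78-0.113>0.6$ for all unit $z$.

Rounding the entries to multiples of $1/(100k)$ changes both quantities by at most $0.01$. The rows of the rounded matrix satisfy (5). ∎

## Appendix C: Proof of Lemma 5

Let $N=64\lceil n/32\rceil$ and $\alpha=2^{-47}$. Choose $32$ independent uniform partitions of the $N$ positions into groups of size $64$.

Fix a set of $u\le\alpha N$ positions, and place its elements one at a time in each partition. Each of the $32u$ placements falls in an already occupied group with conditional probability at most $64u/N$. The probability that some set of size $u$ meets fewer than $30u$ groups is therefore at most
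$$(3N/u)^u\,2^{32u}(64u/N)^{2u}\le(3/8)^u.$$
These bounds sum to less than one. Fix partitions for which every set $U$ with $|U|\le\alpha N$ meets at least $30|U|$ groups. Of the $32|U|$ incidences between $U$ and the groups, at most $4|U|$ then belong to groups containing two or more elements of $U$.

The words with even weight in every group form a linear code of dimension at least $N/2\ge n$. Take an $n$-dimensional subcode. Every nonempty set of at most $\alpha N$ positions meets some group exactly once, so the distance exceeds $\alpha N$.

Let $\Phi$ flip each position for which more than $16$ of its groups have odd weight. This map has a circuit of the stated kind. Let $E$ and $E'$ be the error sets before and after applying $\Phi$. If $E$ is empty, so is $E'$. Suppose that $0<|E|\le\alpha N/2$.

Every position in $E'$ has at least $16$ groups that contain another position of $E$. Choose $E''\subseteq E'$ of size $\min(|E'|,|E|)$, and apply the incidence bound to $U=E\cup E''$. We obtain
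$$16|E''|\le4(|E|+|E''|),$$
so $|E''|\le|E|/3$. It follows that $E''=E'$ and $|E'|\le|E|/3$. ∎
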